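# A Short Proof of the RIP Bound for Modulated Sampling Schemes

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Maleh and Fudge bounded the order-two restricted isometry constant of a phase-modulated sampler by $C\sqrt{f_{\rm res}/f_{\rm dev}}$. We prove their bound, in their narrow-band model and with the same constant, by computing one inner product and expanding a square. The proof treats all sparsity levels at once and removes their requirement that the bound be less than one half. Separately, we show that the bound is false if it is read literally as a statement about the exact zero-crossing samples, and we give explicit correction terms that make it true for those samples.**

*Index Terms*— Coherence, compressive sensing, modulated sampling, Nyquist Folding Receiver, restricted isometry property.

## I. INTRODUCTION

A uniform sampler cannot distinguish two tones whose frequencies differ by a multiple of the sample rate. Sub-Nyquist receivers resolve this ambiguity by marking each alias. The Modulated Wideband Converter [1] does so with a bank of periodic mixing waveforms, and the random demodulator [2] with a fast pseudo-random sign sequence. The Nyquist Folding Receiver (NYFR) [3] uses a single clock with a modulated phase. Each tone then reaches base-band carrying a multiple of the modulation, and the multiple indicates where the tone came from.

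The main theorem of Maleh and Fudge [4, Theorem 4] turns this effect into a restricted isometry property (RIP). Their argument establishes energy conservation for the aliased spectra and selects a worst pair of tones. It then bounds a quotient of norms from above and from below, by two separate optimizations over the tone amplitudes. The lower estimate requires an additional smallness assumption. Jiang, Chen and Tang [5] later studied the RIP of the NYFR through Gershgorin's circle theorem and extended the analysis to block-sparse signals.

Here we work directly with the energy of the folded signal in the time domain. No convolution of spectra, choice of a worst pair, optimization or eigenvalue estimate is needed. The ingredients are not new. The folded waveform is from [3], and the use of energy conservation together with spectral flatness is from [4]. The last step is the textbook passage from coherence to the RIP [6, Chs. 5–6], which is the quadratic-form counterpart of the Gershgorin bound.

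Section II fixes the model, and Section III contains the complete proof. Section IV, on which that proof does not depend, examines what happens when the idealizations of [4] are removed. Its two results are proved in the appendices.

## II. BACKGROUND INFORMATION

Frequencies are in hertz, and $e(y)=e^{2\pi jy}$. Signals are observed on $[0,T]$, where $T=Nt_{\rm atom}$. The frequency resolution is $f_{\rm res}=1/T$, and the bin-centered tones have frequencies $f_a=a/T$ for $0\le a<N$. Samples are taken at the rising zero crossings of the clock $\sin(2\pi f_St+\theta(t))$. The spectrum of the $k$th multiple of the modulation is

$$F_k(f)=\int_0^T e^{jk\theta(t)}e(-ft)\,dt .$$

The hypothesis of [4, Theorem 4] is that, for a modulation bandwidth $f_{\rm dev}$ and intervals $\mathfrak B_k$ representing the effective bands,

$$|F_k(f)|^2\le \frac{C^2}{|k|f_{\rm dev}}\int_{\mathfrak B_k}|F_k(\xi)|^2\,d\xi\qquad\text{for all } f \text{ and all } k\ne0. \tag{1}$$

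Throughout, we write

$$\alpha=C\sqrt{\frac{f_{\rm res}}{f_{\rm dev}}}=\frac{C}{\sqrt{f_{\rm dev}T}} .$$

Let the modulation index $M_a$ be an integer nearest to $f_a/f_S$. Since $e(f_St)e^{j\theta(t)}=1$ at every rising crossing, the tone $T^{-1/2}e(f_at)$ has exactly the same samples as its folded version

$$\phi_a(t)=T^{-1/2}\,e\big((f_a-M_af_S)t\big)\,e^{-jM_a\theta(t)}. \tag{2}$$

In the narrow-band model, (2) is the receiver's output for this tone. It is the complex form of the output formula in [4, Section II]. The sensing operator is therefore

$$\Phi x=\sum_a x_a\phi_a\in L^2[0,T],$$

and its columns $\phi_a$ have unit norm.

The same model is described spectrally in [4], by two idealizations. First, Section V of [4] replaces the instantaneous clock rate in the amplitude of the pulse train by its mean. The normalized response at $f_b$ to a tone at $f_a$ then becomes

$$\frac1T\sum_k F_k(f_b-f_a-kf_S). \tag{3}$$

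Second, Appendix 1 of [4] counts only one alias in (3), the one indexed by the difference of the two modulation indices. Equation (5) below shows that $\langle\phi_a,\phi_b\rangle$ is exactly this term.

**Definition 1:** The restricted isometry constant $\delta_s(\Phi)$ is the least $\delta\ge0$ such that

$$\big|\,\|\Phi x\|_2^2-\|x\|_2^2\,\big|\le\delta\|x\|_2^2$$

for every $x\in\mathbb C^N$ with at most $s$ non-zero entries.

## III. RIP ANALYSIS OF THE FOLDED TONES

**Theorem 1:** If (1) holds, then $\delta_s(\Phi)\le(s-1)\alpha$ for every $s\ge1$. In particular,

$$\delta_2(\Phi)\le C\sqrt{\frac{f_{\rm res}}{f_{\rm dev}}}=C\sqrt{\frac1{f_{\rm dev}t_{\rm atom}N}} . \tag{4}$$

*Proof.* Let $a\ne b$ and $k=M_b-M_a$. By (2),

$$\langle\phi_a,\phi_b\rangle=\int_0^T\phi_a\overline{\phi_b}\,dt=\frac1T F_k(f_b-f_a-kf_S). \tag{5}$$

If $k=0$, this is the mean of $e((a-b)t/T)$ over $[0,T]$, which is zero. If $k\neq0$, Plancherel's identity gives $\int_{\mathbb R}|F_k|^2=\int_0^T1\,dt=T$, so (1) yields

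$$|F_k(f)|/T\le\alpha/\sqrt{|k|}\qquad\text{for all }f. \tag{6}$$

In both cases $|\langle\phi_a,\phi_b\rangle|\le\alpha$. For $s$-sparse $x$, summing over ordered pairs in its support,

$$\big|\,\|\Phi x\|_2^2-\|x\|_2^2\,\big|=\Big|\sum_{a\ne b}x_a\overline{x_b}\langle\phi_a,\phi_b\rangle\Big|\le\alpha\sum_{a\ne b}\frac{|x_a|^2+|x_b|^2}{2}\le(s-1)\alpha\|x\|_2^2. \tag{7}$$

□

Inequality (4) is the conclusion of [4, Theorem 4]. It is $O(1/\sqrt N)$ for fixed $C$, $f_{\rm dev}$ and $t_{\rm atom}$. The bound for general $s$ improves the estimate $s\alpha$ in [4, Eq. (10)].

The proof does not use the assumption $\alpha<1/2$ made in [4]. That assumption enters there because the leakage from the first tone to the second, and from the second to the first, are treated as unrelated quantities. Written as inner products, they are complex conjugates, and the single absolute value in (7) gives both RIP inequalities. The high-SNR assumption is also unnecessary, since $\delta_s$ depends only on the operator.

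## IV. ANALYSIS OF THE EXACT SAMPLES

It is natural to ask whether (4) holds with no idealization at all. Let $u(t)=f_St+\theta(t)/2\pi$ count clock cycles. Assume that $u$ is continuous and piecewise $C^2$, with $\inf u'>0$. Assume also that the window holds $K=f_ST$ whole cycles, so that $u(0)=0$ and $u(T)=K$. If $t(u)$ is the inverse function, the sample times are $t_n=t(n)$. The exact sampling matrix is

$$\Psi_{n,a}=K^{-1/2}e(f_at_n),\qquad 0\le n<K,\quad 0\le a<N .$$

Thus $\|\Psi x\|_2^2=\frac TK\sum_n|(\Phi x)(t_n)|^2$ is a sampled version of the energy in Theorem 1. The bound (4) can fail for $\Psi$, even when all crossings lie on the atomic grid and the modulation is arbitrarily shallow.

**Theorem 2:** For all integers $q\ge5$ and $K\ge100q$, there is a clock that satisfies (1) with $C=7$ and $\alpha\le7\sqrt{q/(2K)}<1/2$, whose sample times are multiples of $T/(qK^2)$, and for which:

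1. $\delta_2(\Psi)\ge 1/(6q)-4/K$ for every $N\ge2$. For fixed $q$ and large $K$, this exceeds $\alpha$.
2. Two columns of $\Psi$ coincide when $N=2qK^2$.

The proof is in Appendix 1. The first failure is caused by the varying density of the samples, which the first idealization in Section II removes. That idealization only reweights the samples, so it cannot separate coinciding columns. The second failure therefore shows that the total bandwidth must also be limited if all the aliases in (3) are retained.

Both effects can be controlled. Let $p(u)=f_St'(u)$ be the instantaneous clock period relative to its mean, and put $\varepsilon=\sup|p-1|$. Let $V$ be the total variation of the $K$-periodic extension of $p$ over one period, jumps included. Let $Z=N/K$ be the undersampling ratio. The following is proved in Appendix 2.

**Theorem 3:** If (1) holds, $\varepsilon\le1/36$ and $\varepsilon\sqrt Z\le1/5$, then

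$$\delta_s(\Psi)\le(s-1)\Big(\alpha+\varepsilon+\frac{6ZV}{K}\Big).$$

If $\theta$, $T$ and $Z$ are fixed and the clock rate increases, then $\varepsilon$ and $V$ are $O(1/K)$. Hence $\delta_2(\Psi)\le\alpha+O(1/K)$, and the constant in (4) is recovered in the narrow-band limit. The clocks of Theorem 2 have $\varepsilon=1/q$ and $V=4/q$, so a correction of order $\varepsilon$ cannot be avoided.

As an example, take the parameters of [4, Section V]: $N=10^6$, $K=20{,}000$, $T=100\ \mu$s, and a 10 MHz linear sweep, which we center at 200 MHz. With the empirical value $C=1.21$ reported there, Theorem 1 gives $\delta_2(\Phi)<0.039$. Here $\varepsilon=1/39$, $V=2(1/39+1/41)$ and $Z=50$, so Theorem 3 applies and gives $\delta_2(\Psi)<0.066$.

## V. CONCLUSION

The correlation of two folded tones is a single value of a modulation spectrum. Spectral flatness and Plancherel's identity bound that value, and expanding a square gives the Maleh–Fudge estimate at every order, with no smallness assumption. For the exact zero-crossing samples, the estimate needs a bandwidth restriction and an additive correction, both of which Theorem 3 supplies.

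## APPENDIX 1: PROOF OF THEOREM 2

Put $b=1/q$ and $v=u/K$, and define the clock by

$$t(u)=T\big(v+bv(1-v)\big),\qquad\text{so that}\qquad p(u)=1+b(1-2v).$$

Every $t_n$ is a multiple of $T/(qK^2)$. Columns $0$ and $qK^2$ are therefore equal, which proves item 2.

We next verify (1). The rate $u'=f_S/p$ increases through an interval of length $f_{\rm dev}=2bf_S/(1-b^2)$. Thus $f_{\rm dev}T\ge2K/q\ge200$. Since $b\le1/5$,

$$u''=\frac{2bf_S}{Tp^3}\ge\frac{f_{\rm dev}}{T}\cdot\frac{1-b}{(1+b)^2}\ge\frac{f_{\rm dev}}{2T}.$$

Van der Corput's lemma [7, Lemma 4.4] states that $|\int e^{j\psi}|\le8/\sqrt\lambda$ on any interval where the real, twice differentiable phase $\psi$ satisfies $|\psi''|\ge\lambda>0$. With $\psi=k\theta-2\pi ft$, it gives

$$|F_k(f)|^2\le A_k^2:=\frac{64T}{\pi|k|f_{\rm dev}} .$$

Let $\mathfrak B_k$ be the range of $k\theta'/2\pi$, an interval of length $|k|f_{\rm dev}$. If $f$ is at distance $d>0$ from $\mathfrak B_k$, then $\psi'$ is monotone and $|\psi'|\ge2\pi d$. Integration by parts gives $|F_k(f)|\le 2\max|1/\psi'|\le1/(\pi d)$. The energy outside $\mathfrak B_k$ is therefore at most

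$$2\int_0^\infty\min\Big(A_k^2,\frac1{\pi^2y^2}\Big)dy=\frac{4A_k}{\pi}\le\frac{6T}{\sqrt{f_{\rm dev}T}}\le\frac T2 .$$

The total energy is $T$, so $\int_{\mathfrak B_k}|F_k|^2\ge T/2$. As $128/\pi<49$, (1) holds with $C=7$, and the stated bound on $\alpha$ follows.

For item 1, let $G$ be the inner product of column $1$ with column $0$. Two coefficients of equal modulus and suitable relative phase show that $\delta_2(\Psi)\ge|G|$. Now $G$ is the $K$-point left Riemann sum of

$$I=\int_0^1e\big(v+bv(1-v)\big)\,dv .$$

The integrand has Lipschitz constant at most $2\pi(1+b)$, so $|G-I|\le\pi(1+b)/K\le4/K$. We also have

$$|e(y)-1-2\pi jy|\le2\pi^2y^2,\qquad\int_0^1v(1-v)e(v)\,dv=-\frac1{2\pi^2},\qquad\int_0^1v^2(1-v)^2dv=\frac1{30}.$$

Taking $y=bv(1-v)$ gives $|I|\ge b/\pi-\pi^2b^2/15\ge b/6$, which proves item 1. □

## APPENDIX 2: PROOF OF THEOREM 3

We use van der Corput's classical method of converting an exponential sum into integrals [7, Ch. IV]. The columns of $\Psi$ have unit norm. Up to conjugation, the inner product of two distinct columns is

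$$G=\frac1K\sum_{n=0}^{K-1}e(ft_n),\qquad f=\frac mT,\quad 1\le m<N .$$

By the calculation (7), it suffices to show that $|G|\le\alpha+\varepsilon+6ZV/K$. Put $r=f/f_S$, so that $0<r<Z$, and define

$$E_k(u)=e\big(ft(u)-ku\big),\qquad I_k=\frac1K\int_0^KE_k\,du,\qquad J_k=\frac1K\int_0^KE_k\,p\,du .$$

Note that $E_k(0)=E_k(K)=1$ and $E_k'=2\pi j(rp-k)E_k$. The $K$-periodic extension of $E_0$ is continuous and piecewise $C^1$, so its Fourier series converges absolutely to it. Averaging that series over $u=0,\dots,K-1$ gives

$$G=\sum_{k\in\mathbb Z}I_k .$$

Changing variables from $u$ to $t$ shows that $J_k=\overline{F_k(f-kf_S)}/T$. Hence $J_0=0$, and $|J_k|\le\alpha/\sqrt{|k|}$ for $k\ne0$ by (6). Moreover $|I_k-J_k|\le\varepsilon$, while $\int_0^KE_k'\,du=0$ gives $kI_k=rJ_k$. Consequently

$$|I_k|\le\alpha+\varepsilon\quad\text{for all }k,\qquad\quad |I_k|\le r\alpha|k|^{-3/2}\quad\text{for }k\ne0. \tag{8}$$

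Set $d_k=|k-r|-\varepsilon r$. Call $k$ *far* if $d_k\ge1/4$, and *near* otherwise.

For far $k$ we have $|rp-k|\ge d_k$, so $1/(rp-k)$ has variation at most $rV/d_k^2$ over a period. Integration by parts over that period gives $|I_k|\le rV/(2\pi Kd_k^2)$. Summing on both sides of $r$,

$$\sum_{k\text{ far}}|I_k|\le\frac{rV}{\pi K}\sum_{l\ge0}\frac1{(l+1/4)^2}\le\frac{rV}{\pi K}\Big(16+\frac{\pi^2}6\Big)\le\frac{6ZV}K .$$

It remains to bound the near terms. If $\varepsilon r\le1/4$, a near index satisfies $|k-r|<1/2$. There is at most one such index, and it contributes at most $\alpha+\varepsilon$ by (8).

If $\varepsilon r>1/4$, there are at most $2\varepsilon r+3/2$ near indices, and each exceeds $(1-2\varepsilon)r$. Use the second bound in (8), together with $1/\sqrt r<2\sqrt\varepsilon$ and $(1-2\varepsilon)^{3/2}\ge1-3\varepsilon$:

$$\sum_{k\text{ near}}|I_k|\le\alpha\,\frac{2\varepsilon\sqrt r+3/(2\sqrt r)}{(1-2\varepsilon)^{3/2}}\le\alpha\,\frac{2\varepsilon\sqrt Z+3\sqrt\varepsilon}{1-3\varepsilon}\le\alpha\,\frac{2/5+1/2}{11/12}\le\alpha .$$

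Adding the near and far contributions completes the proof. □
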